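\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}

\title{The primal-dual fixed-point algorithm on the fused LASSO\\ can simulate any smooth flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual fixed-point (PDFP) algorithm minimizes a sum of three convex functions, and none of its steps increases the distance to a fixed point. We ask what this implies about the way its orbits move relative to each other. We show that it implies very little, even for the fused LASSO with an invertible design matrix. For any prescribed admissible step sizes and any smooth flow with a trapping region, there is a fused LASSO problem on which the normalized error of PDFP follows that flow with arbitrarily small local error. This holds for all time, from an open set of starting points, and also for first derivatives. In particular PDFP can be chaotic while it converges linearly. Its derivatives with respect to the starting point and the data then grow exponentially, and so do their moments under Gaussian noise. We also prove that the solution selected by PDFP is always a locally H\"older function of the starting point, but that no H\"older exponent is valid for all fused LASSO problems.
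\end{abstract}

\section{Introduction}

This paper studies the dynamics of a splitting method for the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ f_1(x)+f_2(Bx)+f_3(x),
\end{equation}
where the $f_i$ are proper, lower semicontinuous and convex, $\nabla f_1$ is $1/\beta$-Lipschitz, and $B$ is a matrix. A standard instance is the fused LASSO \cite{TSRZK05},
\begin{equation}\label{eq:fl}
 \min_{x\in\R^n}\ \tfrac12\|Ax-a\|^2+\mu_1\|Bx\|_1+\mu_2\|x\|_1,\qquad (Bx)_i=x_{i+1}-x_i .
\end{equation}
Building on PAPA \cite{KLSX12} and PDFP$^2$O \cite{CHZ13}, Chen, Huang and Zhang \cite{CHZ16} introduced the iteration
\begin{equation}\label{eq:pdfp}
 \text{(PDFP)}\qquad\left\{\begin{aligned}
 y^{k+1}&=\prox_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^k),\\
 v^{k+1}&=(I-\prox_{\frac\gamma\lambda f_2})(By^{k+1}+v^k),\\
 x^{k+1}&=\prox_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^{k+1}).
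 \end{aligned}\right.
\end{equation}
We write it as $u^{k+1}=T(u^k)$ with $u=(v,x)$. They proved convergence for $0<\gamma<2\beta$ and $0<\lambda<1/\lambda_{\max}(BB^T)$, and took \eqref{eq:fl} as their first application.

Most methods for \eqref{eq:problem} iterate a map that is nonexpansive in a suitable norm. This is the case for the schemes of Condat and V\~u \cite{C13,V13}, Davis and Yin \cite{DY17} and Yan \cite{Y18}, and for PDFP itself when $f_3=0$ \cite{CHZ13}. For general $f_3$, the proof in \cite{CHZ16} compares an orbit only with a fixed point, never with another orbit. One may wonder whether this is a limitation of the proof. More generally, \emph{which dynamics can PDFP display on its way to the solution?} The answer matters whenever the iteration is differentiated or used as a layer of a network.

We recall the closest results. Gorbunov, Loizou and Gidel \cite{GLG22} showed that one step of the extragradient method can increase the distance between two points. Attia and Koren \cite{AK21} proved that Nesterov's method can amplify a perturbation exponentially, on a convex function built for that perturbation. Derivatives of iterates converge under contraction or nondegeneracy assumptions \cite{BPV22,MO22}, possibly after a transient growth \cite{SBGP22}. Bolte, Pauwels and Vaiter \cite{BPV22} also gave a strongly convex example in which automatic differentiation of the heavy-ball method diverges, through a particular choice of generalized Jacobians at a kink. In another direction, arbitrary dynamics are known to be approximated or embedded by recurrent networks \cite{FN93}, potential wells \cite{T17} and learning in games \cite{AFP21}. Those systems are not required to converge. We know of no universality result for a convergent convex optimization algorithm on a fixed problem.

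We prove such a result for PDFP on \eqref{eq:fl}. The step sizes $\gamma\in(0,2\beta)$ and $\lambda\in(0,1/4]$ are prescribed in advance, and only $n$, $A$ and $a$ are chosen.
\begin{itemize}
\item \emph{Universality} (Theorem \ref{thm:univ}). After normalization, the error of PDFP can follow any smooth flow with a trapping region. The approximation includes first derivatives and is valid for all time on an open set of starting points.
\item \emph{Chaos} (Theorem \ref{thm:chaos}). There is one strongly convex problem on which, for every starting point in an open set, the iterates converge linearly and their true directional derivatives grow exponentially. For Gaussian data, moments of $\partial x^k/\partial a$ grow exponentially too.
\item \emph{The selected solution} (Theorem \ref{thm:limit}). The limit of $x^k$ is locally H\"older in $u^0$, with an exponent that can be arbitrarily small.
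\end{itemize}
The cause is the double evaluation of $\prox_{\gamma f_3}$. A coordinate can be zero in $y^{k+1}$ and nonzero in $x^{k+1}$ at every step. It then receives information from the dual variable and returns none. Such one-way links let us wire an arbitrary recurrent network into the iteration, although $A^TA$ is symmetric. The further tools are classical: approximation of a map and its derivative by networks \cite{HSW90}, separation of time scales, and invariant cones \cite{KH95}.

Section \ref{sec:family} constructs the problems and reduces PDFP on them to a slow-fast system. Section \ref{sec:analysis} proves the three theorems. Section \ref{sec:connections} compares PDFP with nonexpansive schemes and shows that the degeneracy of our examples cannot be avoided.

\section{A family of fused LASSO problems}\label{sec:family}

\subsection{Preliminaries and notations}

We use $\|\cdot\|$ for Euclidean and spectral norms, $\one$ for a vector of ones, and $\|u\|_\lambda^2=\lambda\|v\|^2+\|x\|^2$. The following is Theorem 3.1 of \cite{CHZ16} together with Lemma 3.2 there, whose four subtracted terms dominate a multiple of $\|Tu-u\|_\lambda^2$.

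\begin{lem}\label{lem:fejer}
Let $0<\gamma<2\beta$, $0<\lambda<1/\lambda_{\max}(BB^T)$ and $\Fix T\ne\emptyset$. There is $c>0$ such that
\[
 \|Tu-u^*\|_\lambda^2\le\|u-u^*\|_\lambda^2-c\|Tu-u\|_\lambda^2\qquad\text{for all $u$ and all }u^*\in\Fix T .
\]
Every orbit converges to a fixed point, and the primal part of a fixed point solves \eqref{eq:problem}.
\end{lem}

From now on we fix $0<\gamma<2\beta<\infty$, $0<\lambda\le1/4$ and $\mu_1,\mu_2>0$. For the difference matrix $\lambda_{\max}(BB^T)<4$, so Lemma \ref{lem:fejer} applies to \eqref{eq:fl} in every dimension if $\|A\|^2\le1/\beta$. Put
\[
 r=1-\frac{\gamma}{2\beta}\in(0,1),\qquad \kappa=\frac{1-\lambda}{\lambda},\qquad w=\lambda v .
\]
With $S$ denoting soft thresholding at level $\gamma\mu_2$, PDFP for \eqref{eq:fl} reads
\begin{equation}\label{eq:iter}
\begin{aligned}
 y^{+}&=S\big(x-\gamma A^T(Ax-a)-B^Tw\big),\\
 w^{+}&=\proj_{[-\gamma\mu_1,\gamma\mu_1]^{n-1}}(w+\lambda By^{+}),\\
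 x^{+}&=S\big(x-\gamma A^T(Ax-a)-B^Tw^{+}\big).
\end{aligned}
\end{equation}
These maps are piecewise affine in $(w,x,a)$. Their one-sided directional derivatives therefore exist everywhere, obey the chain rule, and are given by the classical Jacobian almost everywhere. A dot denotes such a derivative with respect to the starting point.

\subsection{Derivation of the reduced system}\label{sec:derivation}

A \emph{network} is a pair $V\in\R^{d\times N}$, $L\in\R^{N\times(d+1)}$, with columns $V_j$ and rows $L_j$, such that $V_N=0$. Its activation is
\[
 \phi(h)=\big((h_1)_+,\dots,(h_{N-1})_+,h_N\big).
\]
The last unit is linear and is needed only in Section \ref{sec:limit}. Write $(1-r)L=(W,b)$ with $b\in\R^N$. Let $\eps>0$ be small, with $1/\eps$ an integer. The constants $C$ and those in $O(\cdot)$ may depend on the network but not on $\eps$.

We arrange $n=3d+2N+1$ coordinates in the order
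\[
 \xi_1,\eta_1,\ \sigma,\ \dots,\ \sigma,\ \xi_d,\eta_d,\ \sigma,\ X,\ \sigma,\ g_1,\ \sigma,\ \dots,\ \sigma,\ g_N,
\]
where each $\sigma$ is a separate coordinate, called a separator. The $d$ edges $(\xi_i,\eta_i)$ are \emph{inner}. All other edges are \emph{outer}, and they touch a separator. Let $R$ be the symmetric matrix whose nonzero blocks, up to transposition, are
\begin{equation}\label{eq:R}
\begin{gathered}
 R_{\xi\xi}=(1-\eps^3)I,\quad R_{\eta\eta}=rI,\quad R_{gg}=rI,\quad R_{XX}=1-\eps^4,\quad R_{\sigma\sigma}=(2r-1)I,\\
 R_{g\xi}=\eps^2W,\qquad R_{\eta g}=\eps V,\\
 R_{\xi X}=\eps^4\one,\qquad R_{\eta X}=\big((1-r)\kappa\eps^8-\eps^4\big)\one,\qquad R_{gX}=\eps^{10}b-\kappa\eps^9V^T\one .
\end{gathered}
\end{equation}
If $\Delta$ is the diagonal part of $I-R$, then $\Delta^{-1/2}(I-R)\Delta^{-1/2}=I+O(\eps^{1/2})$. Hence $I-R$ is positive definite. It equals $(\gamma/\beta)I$ on the separators and has norm $\gamma/(2\beta)+O(\eps)$ on the remaining coordinates. Thus
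\[
 A=\big((I-R)/\gamma\big)^{1/2}
\]
is invertible, $\|A\|^2=1/\beta$, and $I-\gamma A^TA=R$.

Let $x^*$ be $2$ on the separators, $1$ on $X$ and $g_N$, and $0$ elsewhere. Let $w^*$ be $0$ on inner edges and $\gamma\mu_1\operatorname{sign}(Bx^*)$ on outer edges. Define the data $\bar a$ by
\begin{equation}\label{eq:data}
 \gamma A^T(Ax^*-\bar a)+B^Tw^*+\gamma\mu_2\one=0 .
\end{equation}
At $(w^*,x^*)$ the argument of $S$ is $x^*+\gamma\mu_2\one$. So $u^*=(w^*/\lambda,x^*)$ is a fixed point, and $x^*$ is the unique minimizer.

In the rest of the construction, $x=(\xi,\eta,g,X,\sigma)$ and $w$ denote \emph{deviations} from $x^*$ and $w^*$. Near $u^*$, the map $S$ acts on deviations as the positive part on the coordinates where $x^*=0$, and as the identity on the others. The inner duals are not clipped, and the outer duals are projected exactly onto their optimal values. Unless stated otherwise, the outer deviations are therefore zero and $w\in\R^d$. Introduce the linear coordinates
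\begin{equation}\label{eq:coords}
\begin{gathered}
 \vt=\eps^8X,\qquad h=\eps^{-2}g,\qquad \zeta=\eps^{-2}(\eta-\kappa\vt\one),\qquad \pi=\eps^{-2}\big(w+(\eps^4X+\vt)\one\big),\\
 \theta=\xi+\eps^2\big(r\zeta+(1-r)\kappa\pi\big),
\end{gathered}
\end{equation}
and group them as
\[
 \Theta=(\theta,\vt),\qquad s=(\zeta,\pi,\sigma),\qquad \omega=(h,s),\qquad Z=(\Theta,\omega),\qquad \psi=\theta/\vt .
\]
The scalar $\vt$ measures the size of the error, and $\psi$ is the normalized error.

We also allow \emph{admissible perturbations}: vectors of norm at most $\eps^4\vt$ added to the two arguments of $S$ in \eqref{eq:iter}. They are held fixed when we differentiate.

\begin{lem}\label{lem:reduced}
Fix $C'>0$. For small $\eps$ there is $\bar\vt>0$ such that, whenever
\begin{equation}\label{eq:region}
 0<\vt<\bar\vt,\qquad \psi\in[1/8,7/8]^d,\qquad \|Z\|\le C'\vt/\eps,
\end{equation}
one step of PDFP has the form
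\begin{equation}\label{eq:reduced}
\begin{aligned}
 \theta^+&=\theta+\eps^3(Vh-\theta)+O(\eps^4), &\qquad \vt^+&=(1-\eps^4)\vt+O(\eps^6),\\
 h^+&=\phi\big(rh+(1-r)L\Theta+O(\eps)\big), & s^+&=Ps+O(\eps).
\end{aligned}
\end{equation}
Here $P$ is independent of $\eps$ and has spectral radius less than $1$. Each $O(\eps^j)$ is a fixed linear function of $Z$ of norm at most $C\eps^j$, with $C$ independent of $C'$. An admissible perturbation adds to it a vector of norm at most $C\eps^j\vt$.
\end{lem}

\begin{proof}
Take $\bar\vt$ so small that the local description above applies, and put $z=r\zeta-\pi+\eps Vh$. By \eqref{eq:R} and \eqref{eq:coords}, the arguments of the first thresholding are
\begin{align*}
 (Rx)_\xi+w&=(1-\eps^3)\xi+\eps^4W^Th+\eps^2\pi-\vt\one,\\
 (Rx)_\eta-w&=(\vt/\lambda)\one+\eps^2z .
\end{align*}
Under \eqref{eq:region} the first vector is negative and the second is positive. So $y^+_\xi=0$ and $w^+=w+\vt\one+\eps^2\lambda z$. The arguments of the second thresholding are then positive on both blocks, and
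\[
 \xi^+=(1-\eps^3)\xi+\eps^4W^Th+\eps^2(\pi+\lambda z),\qquad \eta^+=\kappa\vt\one+\eps^2(1-\lambda)z .
\]
Next, $X^+=(1-\eps^4)X+O(\eps^4)$. This gives the equation for $\vt$, and also $\eps^4X^+=\eps^4X-\vt+O(\eps^8)$. Consequently
\[
 \zeta^+=(1-\lambda)z+O(\eps^2),\qquad \pi^+=\pi+\lambda z+O(\eps^2),\qquad \sigma^+=(2r-1)\sigma .
\]
Thus $P$ acts on each pair $(\zeta_i,\pi_i)$ by the matrix
\[
 \begin{pmatrix}(1-\lambda)r&-(1-\lambda)\\ \lambda r&1-\lambda\end{pmatrix}.
\]
Its determinant $(1-\lambda)r$ lies in $(0,1)$, and its trace $(1-\lambda)(1+r)$ is positive and less than one plus the determinant. Both eigenvalues therefore lie in the open unit disc, as does $2r-1$.

Since $\kappa\lambda=1-\lambda$, we obtain
\begin{align*}
 \theta^+-\theta&=-\eps^3\xi+\eps^2\big[\pi+\lambda z+r((1-\lambda)z-\zeta)+(1-r)(1-\lambda)z\big]+O(\eps^4)\\
 &=-\eps^3\theta+\eps^2[\pi-r\zeta+z]+O(\eps^4)=\eps^3(Vh-\theta)+O(\eps^4).
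\end{align*}
Finally,
\begin{equation}\label{eq:Rg}
 (Rx)_g=\eps^2\big(rh+W\xi+\vt b+\eps V^T\zeta\big),
\end{equation}
and $\xi=\theta+O(\eps^2)$, which gives the equation for $h$.

An admissible perturbation does not affect the strict signs used above. It moves $x^+$ and $w^+$ by at most $C\eps^4\vt$, and the last assertion follows from \eqref{eq:coords}.
\end{proof}

The matrices $V$ and $L$ in \eqref{eq:reduced} are unrelated to each other. This freedom is what the one-way links provide.

\section{Dynamical analysis}\label{sec:analysis}

Let $Q=(1/4,3/4)^d$, and let $F$ be a smooth vector field with compact support in $Q$ and flow $\Phi_\tau$. For $\vt>0$ put
\[
 G(\Theta)=\theta+\vt F(\theta/\vt),\qquad \widehat F(\Theta)=(G(\Theta)-\theta,\,0).
\]
The flow of $\widehat F$ is $\widehat\Phi_\tau(\Theta)=(\vt\Phi_\tau(\theta/\vt),\vt)$. We write $C_F$ for constants that depend on $F$ but not on the network.

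\subsection{Simulation of smooth flows}

The first lemma is a variant of the approximation theorem in \cite{HSW90}. It also controls the units that are close to their kink.

\begin{lem}\label{lem:approx}
For every $\nu_0>0$ there are a network, in which $L_N$ may be prescribed, and $\delta>0$ such that
\begin{equation}\label{eq:approx}
 \Big\|\sum_{j:\,L_j\Theta>\delta\vt}V_jL_j-DG(\Theta)\Big\|+\sum_{j:\,|L_j\Theta|\le\delta\vt}\|V_j\|\,\|L_j\|\le\nu_0
\end{equation}
whenever $\vt>0$ and $\theta/\vt\in[0,1]^d$. Consequently $\|V\phi(L\Theta)-G(\Theta)\|\le\nu_0\|\Theta\|$.
\end{lem}

\begin{proof}
By homogeneity we may take $\vt=1$. There, $DG$ is determined linearly by $G(\cdot,1)$ and its first derivatives, so we may assume that $G(\cdot,1)$ is a polynomial. It is then a finite sum of terms $E\,f(\langle c,\theta\rangle)$, with $E,c\in\R^d$ and $f$ a polynomial in one variable. The left side of \eqref{eq:approx} is subadditive under such sums and does not increase when $\delta$ decreases. So it suffices to treat one term.

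Suppose $t=\langle c,\theta\rangle$ ranges within $[t_0+2,t_1]$. By Taylor's formula,
\[
 f(t)=c_1(t-t_0)_++c_2(t-t_0-1)_++\int_{t_0}^{t_1}f''(\tau)(t-\tau)_+\,d\tau
\]
for suitable $c_1,c_2$. The derivative of the homogeneous extension of the integral is $\int_{t_0}^{t}f''(\tau)(c^T,-\tau)\,d\tau$. Replace the integral by a Riemann sum with $J$ equally spaced knots, and take $\delta$ smaller than $1$ and than half the spacing. At most one knot is within $\delta$ of $t$, so both terms of \eqref{eq:approx} are $O(1/J)$, uniformly in $\theta$.

Appending a unit with $V_N=0$ changes nothing. The last claim follows from Euler's identity $G(\Theta)=DG(\Theta)\Theta$.
\end{proof}

Let
\[
 K=\eps^{-3},\qquad \Omega=\{Z:\ 0<\vt<\bar\vt,\ \psi\in Q,\ \|\omega\|<\vt/\eps\},\qquad Y=(\psi,\log\vt).
\]
A \emph{period} consists of $K$ steps. We call a tangent vector \emph{slow} if $\|\dot\omega\|\le\eps^{-5/2}\|\dot\Theta\|$.

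\begin{lem}\label{lem:period}
Let $\nu>0$. Choose the network by Lemma \ref{lem:approx} with $\nu_0$ small enough, and then let $\eps$ be small. Every orbit that starts in $\Omega$, with or without admissible perturbations, has the following properties for $0\le k\le K$.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:region} holds, and
\begin{gather}
 \|\psi_k-\Phi_{k/K}(\psi_0)\|\le\nu,\label{eq:track}\\
 1-2\eps^4\le\vt_{k+1}/\vt_k\le1-\eps^4/2,\label{eq:decay}\\
 \|\omega_K-(\phi(L\Theta_K),0)\|\le C\eps\vt_K.\label{eq:fast}
\end{gather}
\item[(b)] If $\dot Z_0$ is slow, then
\begin{equation}\label{eq:dtrack}
 \big\|\dot Y_k-\big(D\Phi_{k/K}(\psi_0)\dot\psi_0,\ \dot\vt_0/\vt_0\big)\big\|\le\nu\|\dot Y_0\| .
\end{equation}
Moreover $\|\dot\Theta_0\|\le C\|\dot\Theta_k\|$ and $\|\dot\omega_k\|\le C(\|\dot\Theta_k\|+q^k\|\dot\omega_0\|)$, where $q<1$ is independent of $\eps$. In particular $\|\dot\omega_K\|\le C\|\dot\Theta_K\|$, so $\dot Z_K$ is slow.
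\end{enumerate}
\end{lem}

\begin{proof}
We argue up to the first time at which \eqref{eq:region} fails. Steps 1 and 2 show that, for a suitable $C'$, there is no such time $k\le K$. The system \eqref{eq:reduced} is positively homogeneous, so we normalize $\vt_0=1$ and $\|\dot\Theta_0\|=1$. Put $\ell=1/\eps$.

\emph{Step 1: a priori bounds.} Choose a norm in which $P$ is a contraction, and let $|\omega|_*$ be $\|h\|$ plus that norm of $s$. By \eqref{eq:reduced} there is $q<1$ such that
\[
 |\omega^+|_*\le q|\omega|_*+C\|\Theta\|,\qquad \|\Theta^+-\Theta\|\le C\eps^3(\|\Theta\|+|\omega|_*).
\]
For a large constant $C_1$, the quantity $\|\Theta\|+C_1\eps^3|\omega|_*$ therefore grows by at most a factor $1+C\eps^3$ per step. The slopes of $\phi$ are $0$ or $1$, so the same holds for tangent vectors. It follows that, for $k\le K$,
\begin{equation}\label{eq:apriori}
 \|\Theta_k\|+\|\dot\Theta_k\|\le C,\qquad \|\omega_k\|\le C+Cq^k\eps^{-1},\qquad \|\dot\omega_k\|\le C+Cq^k\|\dot\omega_0\| .
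\end{equation}
Hence $\vt_{k+1}=(1-\eps^4)\vt_k+O(\eps^5)$. This gives $\vt_k=1+O(\eps)$, the estimate \eqref{eq:decay}, and the bound on $\|Z_k\|$ in \eqref{eq:region}.

By \eqref{eq:apriori}, $Z_k$ and $\dot Z_k$ are bounded for $k\ge\ell$, so each step after time $\ell$ changes $\Theta$ and $\dot\Theta$ by $O(\eps^3)$. The first $3\ell$ steps together change them by $O(\eps^{1/2})$.

\emph{Step 2: the orbit.} Without the $O(\eps)$ terms, the update of $\omega$ is a contraction with the Lipschitz fixed point $\bar\omega(\Theta)=(\phi(L\Theta),0)$. So for $k\ge\ell$,
\[
 |\omega_{k+1}-\bar\omega(\Theta_{k+1})|_*\le q|\omega_k-\bar\omega(\Theta_k)|_*+C\eps .
\]
Thus $\omega_k=\bar\omega(\Theta_k)+O(\eps)$ for $k\ge2\ell$, which proves \eqref{eq:fast}. For these $k$, Lemma \ref{lem:approx} gives
\[
 \big\|\eps^{-3}(\Theta_{k+1}-\Theta_k)-\widehat F(\Theta_k)\big\|\le\nu_0\|\Theta_k\|+C\eps .
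\]
This is Euler's scheme for $\widehat F$ with step $1/K$ and a small error. Gronwall's inequality yields
\begin{equation}\label{eq:gron1}
 \|\Theta_k-\widehat\Phi_{k/K}(\Theta_0)\|\le C_F\nu_0+C\eps^{1/2}.
\end{equation}
The flow $\Phi$ preserves $Q$. Hence $\psi_k$ stays in $[1/8,7/8]^d$, and (a) follows.

\emph{Step 3: the derivative.} Let $k\ge3\ell$ and $k-\ell\le i<k$. By Steps 1 and 2, the argument of $\phi$ at step $i$ is $r\phi(L\Theta_k)+(1-r)L\Theta_k+O(\eps)$, and
\[
 \dot h_{j,i+1}=\chi_{j,i}\big(r\dot h_{j,i}+(1-r)L_j\dot\Theta_k+O(\eps)\big),\qquad \chi_{j,i}\in\{0,1\}.
\]
There are three cases for a unit $j<N$.
\begin{itemize}
\item If $L_j\Theta_k>\delta\vt_k$, all these $\chi_{j,i}$ equal $1$, and $\dot h_{j,k}=L_j\dot\Theta_k+O(\eps)$.
\item If $L_j\Theta_k<-\delta\vt_k$, they all vanish, and $\dot h_{j,k}=0$.
\item Otherwise we still have $|\dot h_{j,k}|\le\|L_j\|\,\|\dot\Theta_k\|+O(\eps)$.
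\end{itemize}
Now \eqref{eq:approx} gives $\|V\dot h_k-DG(\Theta_k)\dot\Theta_k\|\le\nu_0\|\dot\Theta_k\|+C\eps$, and therefore
\[
 \big\|\eps^{-3}(\dot\Theta_{k+1}-\dot\Theta_k)-D\widehat F(\Theta_k)\dot\Theta_k\big\|\le\nu_0\|\dot\Theta_k\|+C\eps .
\]
Gronwall's inequality first gives $\|\dot\Theta_k\|\le C_F$. Together with \eqref{eq:gron1} it then gives
\[
 \|\dot\Theta_k-D\widehat\Phi_{k/K}(\Theta_0)\dot\Theta_0\|\le C_F\nu_0+C\eps^{1/2}.
\]
In the coordinates $Y$, the flow $\widehat\Phi$ is the product of $\Phi$ and the identity, so this proves \eqref{eq:dtrack}. The matrices $D\widehat\Phi_\tau$, $0\le\tau\le1$, have inverses bounded by $C_F$. Hence $\|\dot\Theta_k\|$ is bounded below, and the remaining claims follow from \eqref{eq:apriori}.
\end{proof}

To obtain an open set in the full space we let the outer duals vary as well. For $D\subset Q$, let $U_D$ be the set of starting points with $Z\in\Omega$ and $\psi\in\operatorname{int}D$ whose outer dual deviation $w_{\rm out}$ satisfies $\|B^Tw_{\rm out}\|<\eps^4\vt/2$. This set is open. The term $B^Tw_{\rm out}$ is an admissible perturbation of the first thresholding at step $0$, and it vanishes afterwards.

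\begin{theorem}\label{thm:univ}
Let $F$ be a smooth vector field with compact support in $Q$. Let $D\subset Q$ be a nonempty compact set with $\Phi_1(D)\subset\operatorname{int}D$, and let $\nu>0$. There is an $n$ such that, for every sufficiently small $\eps$, the fused LASSO problem of Section \ref{sec:derivation} has the following properties.

Every PDFP orbit starting in $U_D$ converges linearly to $u^*$, satisfies \eqref{eq:decay} for all $k$, and obeys
\[
 \psi_{jK}\in D,\qquad \|\psi_{jK+k}-\Phi_{k/K}(\psi_{jK})\|\le\nu\qquad(j\ge0,\ 0\le k\le K).
\]
If the initial tangent vector is slow, the conclusions of Lemma \ref{lem:period}(b) hold on every period. All of this remains true for orbits whose total perturbation is admissible.
\end{theorem}

\begin{proof}
We may assume that $\nu$ is less than the distance from $\Phi_1(D)$ to the complement of $D$. By \eqref{eq:track} and \eqref{eq:fast}, one period maps $\{Z\in\Omega:\psi\in D\}$ into itself. It also preserves slow vectors, so Lemma \ref{lem:period} can be iterated. Linear convergence follows from \eqref{eq:decay} and $\|Z_k\|\le C\vt_k/\eps$. The network, and hence $n$, is chosen before $\eps$.
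\end{proof}

\begin{remark}
Any smooth flow on $\R^d$ with a compact trapping region takes this form after a translation, a dilation and a cutoff. The simulated state can be read from the primal errors alone, since $\psi_k=\xi_k/(\eps^8X_k)+O(\eps)$.
\end{remark}

\subsection{Chaos and exponential growth of derivatives}

We now apply Theorem \ref{thm:univ} to a hyperbolic attractor.

\begin{theorem}\label{thm:chaos}
Let $p>0$. There are a fused LASSO problem with invertible $A$, $\|A\|^2=1/\beta$ and data $\bar a$, a nonempty open set $U$, vectors $e$ and $a'$, and constants $c>0$, $\rho>1$, $K\in\mathbb N$ with the following properties. For every $u^0\in U$ the iterates converge linearly, and:
\begin{enumerate}
\item[(i)] For all $k\ge K$, the derivatives of $x^k$ with respect to $v^0$ in the directions $\pm e$ have norm at least $c\rho^k$.
\item[(ii)] For all $t$ in an interval around $0$, the problem with data $\bar a+ta'$ has the same minimizer $x^*$. Nevertheless, for all these $t$ and all $k\ge K$, both one-sided derivatives of $x^k$ with respect to $t$ have norm at least $c\rho^k$.
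\item[(iii)] Let the data $a$ be random, with a density bounded below by a positive constant near $\bar a$, for instance any nondegenerate Gaussian. Then $\mathbb E\,\|\partial x^k/\partial a\|^p$ grows exponentially in $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The flow.} Let $\mathcal M$ be the mapping torus of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with its suspension flow. It has a smooth frame $(E^u,E^s,E^0)$ in which the derivative of the time-$\tau$ map is $\operatorname{diag}(\Lambda^\tau,\Lambda^{-\tau},1)$, where $\Lambda=(3+\sqrt5)/2$.

Embed $\mathcal M$ in $\R^7\subset\R^{10}$. If $\mathcal N$ is its normal bundle in $\R^7$, its normal bundle in $\R^{10}$ is $\mathcal N\oplus\R^3\cong\mathcal N\oplus T\mathcal M$, which is trivial. So with $d=10$ we can place a tubular neighborhood $\mathcal M\times\R^7$ inside $Q$. Denote the second coordinate by $z$ and put $D=\{\|z\|\le1\}$. On $D$, let $F$ be the suspension field times the field $-z$, and cut it off outside. Then $\Phi_1(D)\subset\operatorname{int}D$.

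\emph{An invariant cone.} Expand $\dot Y$ in the frame $(E^u,E^s,E^0,\partial_z,\partial_{\log\vt})$. Let $\mathfrak p$ be the modulus of the first component and $\mathfrak n$ the Euclidean norm of the others. The time-one map of the exact flow multiplies $\mathfrak p$ by $\Lambda$ and does not increase $\mathfrak n$. The frame is Lipschitz on $D$, so \eqref{eq:track} and \eqref{eq:dtrack} give, for slow vectors,
\[
 \mathfrak p_{j+1}\ge\Lambda\mathfrak p_j-C_F\nu(\mathfrak p_j+\mathfrak n_j),\qquad
 \mathfrak n_{j+1}\le\mathfrak n_j+C_F\nu(\mathfrak p_j+\mathfrak n_j),
\]
where $j$ counts periods. Fix $\nu$ with $2C_F\nu\le1/2$. Since $\Lambda>5/2$,
\begin{equation}\label{eq:cone}
 \mathfrak n_j\le\mathfrak p_j\quad\Longrightarrow\quad \mathfrak p_{j+1}\ge2\mathfrak p_j\ \text{ and }\ \mathfrak n_{j+1}\le\mathfrak p_{j+1}.
\end{equation}

\emph{Proof of (i).} Pick $\bar\psi\in\mathcal M\times\{0\}$. Regard $E=E^u(\bar\psi)\in\R^d$ as a dual vector supported on the inner edges, and put $e=E/\lambda$. The tangent vector $\dot w=\pm E$, $\dot x=0$ has
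\[
 \dot\theta=\pm(1-r)\kappa E,\qquad \dot\pi=\pm\eps^{-2}E,
\]
and all other components of $\dot Z$ vanish. It is slow for small $\eps$, and it satisfies $\mathfrak n_0\le\mathfrak p_0$ if $\psi_0$ is near $\bar\psi$. Let $U$ be the subset of $U_D$ on which $\psi_0$ is that near to $\bar\psi$ and $\vt_0>\bar\vt/2$.

By \eqref{eq:cone}, the normalized derivative satisfies $\mathfrak p_j\ge2^j\mathfrak p_0$. The norm $\|\dot\Theta\|$ is comparable to $\vt\|\dot Y\|$. So \eqref{eq:decay} and Lemma \ref{lem:period}(b) give
\[
 \|\dot\Theta_k\|\ge2c\rho^k,\qquad \rho=2^{\eps^3}(1-2\eps^4),
\]
with some $c>0$, and $\rho>1$ for small $\eps$. For $k\ge K$ the same lemma gives $\|\dot\omega_k\|\le C\|\dot\Theta_k\|$. By \eqref{eq:coords},
\[
 \|\dot x^k\|\ge\|(\dot\xi_k,\eps^8\dot X_k)\|\ge(1-C\eps^2)\|\dot\Theta_k\|\ge c\rho^k .
\]
This argument also applies to admissibly perturbed orbits.

\emph{Proof of (ii).} Define $a'$ by $\gamma A^Ta'=-B^TE$. In the arguments of $S$, adding $ta'$ to the data has the same effect as adding $tE$ to $w$. The inner duals stay away from their bounds. Hence for small $|t|$ the primal iterates with data $\bar a+ta'$ and start $w^0$ equal those with data $\bar a$ and start $w^0+tE$. As $U$ is open, (i) applies and the limit is $x^*$.

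\emph{Proof of (iii).} Replacing $\bar a$ by $a$ adds $\gamma A^T(a-\bar a)$ to the arguments of $S$. By \eqref{eq:decay}, there is $c'>0$ such that the total perturbation is admissible during the first $k$ steps if $\|a-\bar a\|\le c'(1-2\eps^4)^k$. For almost every such $a$, the arguments for (i) and (ii) give $\|\partial x^k/\partial a\|\ge c\rho^k/\|a'\|$. Therefore
\[
 \mathbb E\,\|\partial x^k/\partial a\|^p\ge c''\big[\rho^p(1-2\eps^4)^n\big]^k\qquad(k\ge K).
\]
The logarithm of the bracket is $p\eps^3\log2+(p+n)\log(1-2\eps^4)$. Since $n$ does not depend on $\eps$, it is positive for small $\eps$.
\end{proof}

\begin{remark}
The second model in \cite{CHZ16} is total variation with a nonnegativity constraint, where $f_3$ is the indicator of $\R^n_+$. Theorems \ref{thm:univ} and \ref{thm:chaos} hold for its one-dimensional version as well. One sets $\mu_2=0$ in \eqref{eq:data} and replaces $S$ by the positive part.
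\end{remark}

\subsection{Regularity of the selected solution}\label{sec:limit}

When the minimizer is not unique, the instability can be recorded in the output $x^\infty(u^0)=\lim_kx^k$.

\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[(i)] For every fused LASSO problem with $\|A\|^2\le1/\beta$ and every bounded set, there are $C,\alpha>0$ such that $\|T^ku-T^ku'\|_\lambda\le C\|u-u'\|_\lambda^\alpha$ for all $k$ and all $u,u'$ in that set. In particular $x^\infty$ is locally H\"older.
\item[(ii)] Let $\mu_1=\mu_2$ and $\alpha\in(0,1]$. There are a fused LASSO problem with $\|A\|^2=1/\beta$ and a line segment of starting points on which $x^\infty$ is not $\alpha$-H\"older.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Work in a closed ball centered at a fixed point, which is invariant by Lemma \ref{lem:fejer}. The map $I-T$ is piecewise affine, so its inverse is a polyhedral multifunction. Such multifunctions are locally upper Lipschitz \cite{R81}, which gives $\dist(u,\Fix T)\le C\|u-Tu\|_\lambda$ on the ball. By Lemma \ref{lem:fejer}, the distance to $\Fix T$ then contracts by a factor $q<1$ per step, and
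\[
 \|T^ku-T^iu\|_\lambda\le2\dist(T^iu,\Fix T)\le Cq^i\qquad(k\ge i).
\]
If $M>1$ is a Lipschitz constant of $T$, then $\sup_k\|T^ku-T^ku'\|_\lambda\le M^i\|u-u'\|_\lambda+2Cq^i$ for every $i$. Balancing the two terms proves (i).

(ii) \emph{Two nearby orbits.} Take $d=1$, $D=[0.3,0.7]$ and $\delta_0=1/40$, and write $\Psi=\psi-1/2$. Let $F=\Psi\log4$ for $|\Psi|\le4\delta_0$, and let $F$ point into $D$ at both endpoints. Prescribe the last row of $L$ by $L_N\Theta=\vt(\Psi+2\delta_0)$. Apply Theorem \ref{thm:univ} with a small $\nu\le\delta_0/4$ to the starting points
\[
 \Theta_0=\vt_0(1/2+t,\,1),\qquad \omega_0=0,\qquad t\in I_0=[-\delta_0,\delta_0],
\]
where $\vt_0<\bar\vt$ is fixed. Let $\Psi_j(t)$ be the value of $\Psi$ after $j$ periods.

The argument for \eqref{eq:cone} applies with $\mathfrak p=\dot\psi$ and $\mathfrak n=|\dot\vt/\vt|$. It shows that the right derivative of $\Psi_j$ is at least $2^j$ wherever $|\Psi_i|\le\delta_0$ for all $i<j$. Also, $\Psi_{j-1}=\pm\delta_0$ implies $|\Psi_j\mp4\delta_0|\le\nu$. By induction there are nested intervals $I_j=[t_j^-,t_j^+]$ such that
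\[
 |\Psi_j|\le\delta_0\ \text{on }I_j,\qquad \Psi_j(t_j^\pm)=\pm\delta_0,\qquad t_j^+-t_j^-\le2^{1-j}\delta_0 .
\]

Along the orbits from $t_j^\pm$, \eqref{eq:track} gives $\Psi\ge-\delta_0-2\nu$ at all steps up to $jK$. The orbit from $t_j^+$ satisfies $\Psi\ge\delta_0-\nu$ forever after, because a scalar flow preserves order. At all these steps $L_N\Theta\ge\delta_0\vt/2$. Since $g_N$ is the $n$th coordinate and $V_N=0$, formula \eqref{eq:Rg} and the bound $\|Z\|\le C\vt/\eps$ give
\begin{equation}\label{eq:probe}
 \eps^{-2}(Rx)_n=rh_N+(1-r)L_N\Theta+O(\eps\vt).
\end{equation}
Without perturbations this quantity is $h_N^+$. Starting from $h_N=0$, induction shows that $(Rx)_n>0$ at all these steps.

\emph{A recording coordinate.} Write $\mu=\mu_1=\mu_2$. Append a coordinate $x_{n+1}$ and a zero column to $A$. Set $x^*_{n+1}=1$ and $w^*_n=-\gamma\mu$, and choose $\bar a$ so that the first $n$ equations of \eqref{eq:data} hold. The last equation holds automatically. Denote the deviations of the new variables by $-m$ for $x_{n+1}$ and $\varpi$ for $w_n$, and start them at $0$.

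The actual value of $x_{n+1}$ is updated to $S(x_{n+1}-w_n^+)$ with $|w_n^+|\le\gamma\mu$. It therefore stays nonnegative and never increases. So $m_k$ increases to a limit $m_\infty$ along the entire orbit. Near the fixed point,
\begin{equation}\label{eq:record}
 \varpi^+=\big((1-2\lambda)\varpi-\lambda m-\lambda(Rx)_n\big)_+,\qquad m^+=m+\varpi^+ ,
\end{equation}
and the only effect on the old variables is that $\varpi$ and $\varpi^+$ are added to the two arguments of $S$ in coordinate $n$.

By \eqref{eq:record}, $m=\varpi=0$ as long as $(Rx)_n>0$. Hence $m_\infty=0$ for the orbit from $t_j^+$, and the orbit from $t_j^-$ is unchanged up to time $jK$.

Suppose that $m_\infty\le\eps^4\vt_{jK}/2$ for the latter orbit. Since $\varpi\le m\le m_\infty$, the perturbations in the next period are admissible. At time $k=(j+1)K$ we then have $\Psi\le-4\delta_0+\nu$, so $L_N\Theta\le-\delta_0\vt$. By \eqref{eq:fast} and \eqref{eq:probe}, $(Rx)_n\le-\eps^2\delta_0\vt_k/2$. Now \eqref{eq:record} gives
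\[
 m_\infty\ge\varpi_{k+1}\ge\lambda\eps^2\delta_0\vt_k/2-\lambda m_\infty .
\]
As $\vt_k\ge(1-2\eps)\vt_{jK}$, this contradicts the supposition for small $\eps$, independently of $j$.

The two limits therefore differ by at least $\eps^4\vt_{jK}/2\ge\eps^4\vt_0(1-2\eps)^j/2$, while the starting points are at distance $O(2^{-j})$. Choose $\eps$ with $1-2\eps>2^{-\alpha}$ and let $j\to\infty$.
\end{proof}

\section{Connections to other algorithms}\label{sec:connections}

Suppose that an iteration map is nonexpansive in some norm and Lipschitz in the data. Then its $k$th iterate is Lipschitz in the starting point uniformly in $k$, and is $O(k)$-Lipschitz in the data. This covers PDFP$^2$O \cite{CHZ13}, the Condat--V\~u scheme \cite{C13,V13} and PD3O \cite{Y18} in the interior of their standard parameter ranges. Table \ref{tab:compare} sets these bounds beside our results. In particular, on the problem of Theorem \ref{thm:chaos}, $T$ is not nonexpansive for any norm, nor for any metric that is bi-Lipschitz equivalent to a norm.

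\begin{table}[ht]\centering\small
\caption{Behavior on a fixed fused LASSO problem as $k\to\infty$.}\label{tab:compare}
\medskip
\begin{tabular}{|l|l|l|}\hline
 & Nonexpansive schemes & PDFP\\\hline
Derivative of $x^k$ in $u^0$ & bounded & can grow exponentially on an open set\\\hline
Derivative of $x^k$ in $a$ & $O(k)$ & can grow exponentially in expectation\\\hline
Limit as a function of $u^0$ & Lipschitz & locally H\"older, with no universal exponent\\\hline
\end{tabular}
\end{table}

The difference can be located precisely. A directional derivative of \eqref{eq:iter} has the form
\begin{equation}\label{eq:lin}
 \dot y=\Pi_1(R\dot x-\lambda B^T\dot v),\qquad \dot v^+=\Pi_2(\dot v+B\dot y),\qquad \dot x^+=\Pi_3(R\dot x-\lambda B^T\dot v^+),
\end{equation}
where $R=I-\gamma A^TA$ and the $\Pi_i$ are diagonal matrices with entries $0$ and $1$.

\begin{lem}\label{lem:tied}
If $\Pi_1=\Pi_3$, then the linear map \eqref{eq:lin} is nonexpansive for $\|\cdot\|_\lambda$.
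\end{lem}
\begin{proof}
It is the PDFP operator for $f_1=\frac12\|A\cdot\|^2$, with $f_2$ and $f_3$ the indicators of $\ker\Pi_2$ and $\operatorname{range}\Pi_1$. Apply Lemma \ref{lem:fejer} with the fixed point $0$.
\end{proof}

So derivatives can grow only at steps where the two thresholdings have different slopes. Suppose that, at the limit of an orbit, no coordinate of the argument of $S$ equals $\pm\gamma\mu_2$. Then $\Pi_1=\Pi_3$ for all large $k$, and the derivative with respect to $u^0$ stays bounded. The failure of strict complementarity in our examples is therefore necessary for Theorem \ref{thm:chaos}(i). Part (iii) of that theorem shows that adding noise to the data does not remove the effect in expectation.

\section{Conclusion}

PDFP never moves away from a fixed point, but this places almost no restriction on its normalized dynamics. On the fused LASSO, for any step sizes $0<\gamma<2\beta$ and $0<\lambda\le1/4$, it can follow any smooth flow with a trapping region while converging linearly. Exponentially growing derivatives and a non-Lipschitz selection of solutions are two consequences. Both come from the second evaluation of $\prox_{\gamma f_3}$, and neither can occur for nonexpansive schemes.

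Our examples have large dimension and an ill-conditioned design matrix, and they use particular open sets of starting points. We have not determined the smallest dimension in which chaos occurs, or whether the zero starting point can always be used.

\end{document}
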